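\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\def \R {\mathbb{R}}
\def \P {\mathbb{P}}
\def \one {{\bf 1}}
\def \NN {\mathcal{N}}
\def \e {\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform tessellations without randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Plan and Vershynin proved that random hyperplanes tessellate the sphere uniformly: the fraction of hyperplanes between two points approximates their distance. We identify the deterministic property behind this. If a matrix with rows of equal length embeds $\ell_2^n$ into $\ell_1^m$ with distortion $1+\e$, then the hyperplanes orthogonal to its rows form a $C\sqrt{\e}$-uniform tessellation. The constant is absolute, the order is optimal in every dimension, and there is a version for arbitrary subsets of the sphere. Conversely, the normals of any $\delta$-uniform tessellation give an embedding with distortion $1+C\delta\log(1/\delta)$ once a fraction $C\delta$ of them is discarded. Uniform tessellations are thus as hard to construct as almost Euclidean sections of $\ell_1$. We show that the resulting embedding theorem can nevertheless be derandomized: an explicit nonlinear map embeds $S^{n-1}$ into $\{-1,1\}^m$ with additive error $\delta$ and $m=O(\delta^{-4}n)$.
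\end{abstract}

\maketitle

\section{Introduction}

Suppose a set $K\subseteq S^{n-1}$ is cut by $m$ hyperplanes through the origin, and we wish to read off the distance between any two points of $K$ by counting the hyperplanes between them. Which arrangements allow this, and can one write such an arrangement down?

We describe an arrangement by a nonzero $m\times n$ matrix $A$ whose rows $a_i$ are the normals. The $i$-th hyperplane {\em separates} $x$ and $y$ if $\sign\ip{a_i}{x}\ne\sign\ip{a_i}{y}$, where $\sign 0=1$. Let $d(x,y)$ be the angle between $x$ and $y$ divided by $\pi$.

\begin{definition}[Uniform tessellations and Euclidean matrices]
Give the $i$-th row the weight $\mu_i=\|a_i\|_2/\sum_j\|a_j\|_2$, and let $d_A(x,y)$ be the total weight of the hyperplanes separating $x$ and $y$. We say that $A$ gives a {\em $\delta$-uniform tessellation} of $K$ if
$$
|d_A(x,y)-d(x,y)|\le\delta,\quad x,y\in K.
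$$
We say that $A$ is {\em $\e$-Euclidean} if
$$
\big|\|Av\|_1-\|v\|_2\big|\le\e\|v\|_2,\quad v\in\R^n.
$$
\end{definition}

For rows of equal length, $d_A$ is the plain fraction of separating hyperplanes, and the first notion is that of Plan and Vershynin \cite{PV}. It says that $x\mapsto\sign Ax$ embeds $K$ into the Hamming cube with additive error $\delta$. Weights can always be removed: repeating the $i$-th hyperplane $\lceil m\mu_i/\delta\rceil$ times produces at most $m+m/\delta$ hyperplanes, whose plain fractions are within $\delta$ of $d_A$.

It is proved in \cite{PV} that $m\ge C\delta^{-6}w(K)^2$ random hyperplanes give a $\delta$-uniform tessellation, where $w(K)=\E\sup_{x\in K}|\ip{g}{x}|$ is the Gaussian mean width. The proof starts from the fact that a Gaussian matrix embeds $K$ into $\ell_1^m$. From this fact alone, a curvature argument shows that the cells have diameter $O(\sqrt\e)$. Plan and Vershynin explain why that argument cannot yield uniformity \cite[Section~3.1]{PV}, and they return to the distribution of the matrix to obtain it. They also point to a connection with Dvoretzky's theorem for $\ell_1^m$ \cite[Section~3.2]{PV}.

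Our main result is that this connection is an equivalence, with bounds that depend on neither $n$ nor $m$.

\begin{theorem}[Euclidean sections give tessellations]\label{thm:forward}
Every $\e$-Euclidean matrix gives a $C\sqrt\e$-uniform tessellation of $S^{n-1}$.
\end{theorem}

\begin{theorem}[Tessellations give Euclidean sections]\label{thm:converse}
Suppose $A$ gives a $\delta$-uniform tessellation of $S^{n-1}$, where $0<\delta<1/2$. Then one can discard rows of total weight at most $C\delta$ so that a scalar multiple of the remaining matrix is $C\delta\log(1/\delta)$-Euclidean.
\end{theorem}

\subsection{Arbitrary sets and dimension reduction}

When $m<n$, a matrix can be Euclidean only on a part of the space. For $K\subseteq S^{n-1}$ put
$$
\e_A(K)=\min\Big\{1,\ \sup_{v\in\conv(K\cup-K)}\big|\|Av\|_1-\|v\|_2\big|\Big\}.
$$
The next result contains Theorem~\ref{thm:forward}. It shows that it is enough to test $A$ on $K$ and one more point.

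\begin{theorem}[Tessellations of arbitrary sets]\label{thm:local}
Let $A$ be a nonzero matrix, let $K\subseteq S^{n-1}$, and let $z$ be uniformly distributed on $S^{n-1}$. Then
$$
\sup_{x,y\in K}|d_A(x,y)-d(x,y)|\le C\big(\E_z\e_A(K\cup\{z\})\big)^{1/2}.
$$
\end{theorem}

Results on embeddings into $\ell_1$ therefore transfer to the Hamming cube, regardless of how the matrix was produced.

\begin{corollary}[Transfer from $\ell_1$ to the Hamming cube]\label{cor:transfer}
Let $0<\e<1/2$.
\begin{enumerate}[(a)]
\item Suppose a random matrix satisfies $\E\sup_{v\in T}|\|Av\|_1-\|v\|_2|\le Lw(T)/\sqrt m$ for every $T\subseteq B_2^n$. If $m\ge CL^2\delta^{-4}w(K)^2$, then $\E\sup_{x,y\in K}|d_A(x,y)-d(x,y)|\le\delta$.
\item Suppose a random matrix satisfies $\P\{|\|Av\|_1-1|>\e\}\le\eta$ for every unit vector $v$. Then $\P\{|d_A(x,y)-d(x,y)|>C\sqrt\e\}\le C\e^{-3}\eta$ for every pair of unit vectors $x,y$.
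\item Suppose the rows of $A$ have equal $\ell_1$ norms, and $|\|Av\|_1-\|v\|_2|\le\e\|v\|_2$ for all $(2s+1)$-sparse $v$. Then for all $s$-sparse unit vectors $x,y$,
$$
|d_H(\sign Ax,\sign Ay)-d(x,y)|\le C\sqrt\e+n^{-1/2}.
$$
Here $d_H$ is the normalized Hamming distance.
\end{enumerate}
\end{corollary}

\subsection{Gaussian marginals}

The equivalence also describes the structure of almost Euclidean subspaces of $\ell_1^m$: all of their vectors look Gaussian. Let $\gamma$ denote a standard normal variable.

\begin{corollary}[Quasirandom arrangements]\label{cor:quasi}
For a sequence of $m\times n$ matrices with unit rows and with $n\to\infty$, the following are equivalent.
\begin{enumerate}[(i)]
\item The matrices give $o(1)$-uniform tessellations of $S^{n-1}$.
\item The Kolmogorov distance between the empirical distribution of $(\sqrt n\,|\ip{a_i}{x}|)_{i\le m}$ and the law of $|\gamma|$ tends to zero uniformly in $x\in S^{n-1}$.
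\item After $o(m)$ rows are discarded, the matrices embed $\ell_2^n$ into $\ell_p$ with distortion $1+o(1)$ for every fixed $0<p<2$.
\item After $o(m)$ rows are discarded, the matrices embed $\ell_2^n$ into $\ell_1$ with distortion $1+o(1)$.
\end{enumerate}
\end{corollary}

\subsection{Explicit embeddings into the Hamming cube}

There exist $\e$-Euclidean matrices with $O_\e(n)$ rows \cite{FLM}. Constructing them deterministically is a well-known problem which, to our knowledge, is still open. Theorem~\ref{thm:converse} has a polynomial-time version (Remark~\ref{rem:efficient}), so this problem is equivalent to constructing $\delta$-uniform tessellations of the sphere with $O_\delta(n)$ hyperplanes. We do not solve it. We show instead that the obstacle disappears if the map into the cube is not required to come from hyperplanes.

\begin{theorem}[Explicit embeddings]\label{thm:explicit}
For every $0<\delta<1/2$ there is a deterministic algorithm, running in time polynomial in $n$, that computes a map $f:S^{n-1}\to\{-1,1\}^m$ with
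$$
m\le C\delta^{-4}n\qquad\text{and}\qquad|d_H(f(x),f(y))-d(x,y)|\le\delta,\quad x,y\in S^{n-1}.
$$
For the set of compressible vectors $\{x\in S^{n-1}:\|x\|_1\le\sqrt s\}$, $1\le s\le n$, the same holds with
$$
m\le s\exp\big(C\log^3(\delta^{-1}\log(8n/s))\big).
$$
\end{theorem}

For small $\delta$ the linear dependence on $n$ is optimal, since the sphere contains $e^{cn}$ well separated points.

\subsection{Optimality}

{\em The order $\sqrt\e$ in Theorem~\ref{thm:forward} is sharp for every $n\ge2$.} Let $\theta$ be uniform on $S^{n-1}$ and let $0<\eta<1/2$. The event $|\theta_1|\le\eta/\sqrt n$ has probability of order $\eta$. On this event, move $\theta$ to the nearest unit vector in $e_1^\perp$. For every unit $x$ this changes $\E|\ip{\theta}{x}|$, which is of order $n^{-1/2}$, by at most $C\eta^2/\sqrt n$. A large sample from the modified law thus forms, after rescaling, a $C\eta^2$-Euclidean matrix. But a fraction $c\eta$ of its hyperplanes separate $e_1+te_2$ from $e_1-te_2$, however small $t>0$ is.

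{\em Rows must be discarded in Theorem~\ref{thm:converse}.} Adding $\delta m$ copies of $e_1^\perp$ to a large random arrangement changes $d_A$ by at most $\delta$, and it makes the distortion at least $c\delta\sqrt n$.

{\em The distortion in Theorem~\ref{thm:converse} is sharp up to the logarithm.} Take many Gaussian vectors in a large even dimension, multiply their first $n/2$ coordinates by $1+\delta$, and normalize. Drop the few vectors whose first half is less than $1+\delta/2$ times as long as their second half. The tessellation is $C\delta$-uniform. For any subset of the rows, the averages of $\|Ax\|_1$ over the unit spheres of the two halves differ by a factor of at least $1+\delta/2$. We do not know whether the logarithm is needed.

{\em The point $z$ cannot be omitted in Theorem~\ref{thm:local}.} Let $K$ be the unit circle of $\R^2\subset\R^3$, and start with many equally spaced rows in $\R^2$. Replace each row $a$ in a fixed quadrant by two copies of $a/2$, and use the third coordinate to equalize the lengths. Then $\e_A(K)$ remains small, while the tessellation of $K$ is far from uniform.

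\subsection{Related work: binary embeddings}

For Gaussian matrices, the bound of \cite{PV} was improved to $\delta^{-4}w(K)^2$ by Oymak and Recht \cite{OR}. Sharper estimates, and sets that need $\delta^{-3}w(K)^2$ Gaussian hyperplanes, appear in \cite{BiL,DMS1,DS}. Corollary~\ref{cor:transfer} does not improve the Gaussian bounds. Its point is that it assumes nothing else about the matrix.

The closest general principle we know is due to Dirksen, Mendelson and Stollenwerk, see \cite[Theorem~2.1]{DMS2}. They turn an $\ell_1$ embedding into a binary embedding under an additional spreading assumption, by giving the hyperplanes independent random shifts. The isometry hypothesis of Corollary~\ref{cor:transfer}(c) was known to permit recovery from one-bit measurements \cite{Foucart}. Our conclusion is the binary stable embedding property of \cite{JLBB}. It applies, for example, to partial Gaussian circulant matrices in the range covered by \cite{DJR}.

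\subsection{Related work: uniqueness and stability}

An even measure on the sphere is determined by its cosine transform. The stability estimates of Bourgain and Lindenstrauss \cite{BL} and of Hug and Schneider \cite{HS} for this fact have H\"older exponents of order $1/n$, so they give no dimension-free information. Our use of the density $|\ip{a_i}{z}|$ is borrowed from the equimeasurability theorem of Plotkin and Rudin for exact isometries of subspaces of $L_p$, see \cite{Rudin}. Lemma~\ref{lem:three} below may be viewed as a relative of the Erd\H{o}s--Tur\'an inequality \cite{ET}, which bounds a discrepancy by the square root of an error in a potential.

\subsection{Related work: explicit constructions}

Indyk \cite{Indyk} constructed almost isometric embeddings of $\ell_2^n$ into $\ell_1^m$ with $m=n2^{(\log\log n)^{O(1)}}$. Karnin, Rabani and Shpilka \cite{KRS} constructed samples of size $n^{1+o(1)}$ for spherical digons, which give uniform tessellations. Linear size was reached by Guruswami, Lee and Razborov \cite{GLR} with unbounded distortion, and by Indyk and Szarek \cite{IS} with $n^{\alpha}$ random bits for any fixed $\alpha>0$.

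\subsection{Overview of the argument}

Since $\|a_i\|_2$ is proportional to the average of $|\ip{a_i}{z}|$ over $z$, it suffices to estimate the sum of $|\ip{a_i}{z}|$ over the hyperplanes separating $x$ and $y$. This sum involves only three vectors. We can therefore invert the cosine transform on $S^2$ rather than on $S^{n-1}$, and the dimension drops out. To obtain the sharp order $\sqrt\e$, we split the discontinuous test function into smooth bumps on thin rectangles. These are linear images of bumps of unit size, which makes them much cheaper than their derivatives suggest. This is done in Sections~\ref{sec:three} and~\ref{sec:local}.

For the converse, in Section~\ref{sec:converse} we test the tessellation on the pairs $g\pm ux$. A formula for the maximum of Brownian motion combines these tests into a truncated $\ell_1$ norm. The exhaustion argument from Nikishin's factorization theorem then removes the truncation.

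In Section~\ref{sec:explicit} we bend the unit ball so that all coordinates become $O(n^{-1/2})$. After that, an expander reduces the problem to a dimension that depends only on $\delta$.

\subsection{Notation}

The letters $C,c$ stand for positive absolute constants, not necessarily the same at each occurrence. We write $B_2^n$ for the Euclidean unit ball, $\sigma$ for the uniform probability measure on a sphere, and $g$ for a standard Gaussian vector. A vector is $s$-sparse if it has at most $s$ nonzero coordinates. Both $d$ and $d_A$ are defined for all nonzero vectors, and $g^\perp$ separates $x$ and $y$ with probability $d(x,y)$. We put $c_n=\int_{S^{n-1}}|\theta_1|\,d\sigma(\theta)$, so that
\begin{equation}\label{eq:cn}
c_n\E\|g\|_2=\sqrt{2/\pi},\qquad\sqrt{2/\pi}\le c_n\sqrt n\le1.
\end{equation}

\section{A three-point estimate}\label{sec:three}

Fix unit vectors $x_1,x_2,x_3$, not necessarily linearly independent, and define
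$$
h(a)=(\ip{a}{x_1},\ip{a}{x_2},\ip{a}{x_3}),\quad a\in\R^n.
$$
For a function $F$ on $\R^3$ let
$$
\Lambda(F)=\sum_{i=1}^mF(h(a_i))-\sqrt{\pi/2}\,\E F(h(g)).
$$

\begin{lemma}[Three-point estimate]\label{lem:three}
Suppose $\e_A(\{x_1,x_2,x_3\})\le\e<1$. Then the function $F_0(h)=|h_3|\one_{\{\sign h_1\ne\sign h_2\}}$ satisfies $|\Lambda(F_0)|\le C\sqrt\e$.
\end{lemma}

The rest of the section is the proof. Since $|\Lambda(F_0)|\le\max(\|Ax_3\|_1,1)\le2$, we may assume $0<\e\le1/4$. By homogeneity, the hypothesis says that
\begin{equation}\label{eq:hyp}
\big|\Lambda(|\ip{\cdot}{\xi}|)\big|\le\e\|\xi\|_1,\quad\xi\in\R^3.
\end{equation}

\subsection{Smooth test functions}

For a function $f(u,v)$ on $\R^2$ put
$$
[f](h)=|h_3|\,f(h_1/h_3,h_2/h_3),
$$
with $[f](h)=0$ if $h_3=0$. Define finite positive measures on $\R^2$ by
$$
\int f\,d\nu_A=\sum_i[f](h(a_i)),\qquad\int f\,d\nu_0=\sqrt{\pi/2}\,\E[f](h(g)),
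$$
and let $\nu=\nu_A-\nu_0$. Thus $\int f\,d\nu=\Lambda([f])$. Positivity gives the following comparison:
\begin{equation}\label{eq:dom}
\text{if }|f|\le F,\text{ then }\quad\int|f|\,d(\nu_A+\nu_0)\le2\int F\,d\nu_0+\Big|\int F\,d\nu\Big|.
\end{equation}

\begin{lemma}[Bumps on rectangles]\label{lem:bump}
If $f\in C^4(\R^2)$ is supported in $[-5,5]^2$ and $0<\alpha,\beta\le1$, then
$$
\Big|\int f(u/\alpha,v/\beta)\,d\nu\Big|\le\frac{C\e\|f\|_{C^4}}{\min(\alpha,\beta)}.
$$
\end{lemma}

\begin{proof}
The cosine transform $\tau\mapsto\int_{S^2}|\ip{\cdot}{\xi}|\tau(\xi)\,d\sigma(\xi)$ multiplies spherical harmonics of even degree $k$ by a nonzero number of order $(1+k)^{-5/2}$, see \cite[Section~3.4]{Groemer}. Hence every even $F\in C^4(S^2)$ is the cosine transform of a function $\tau$ with $\|\tau\|_{L_2}\le C\|F\|_{C^4}$. The function $[f]$ is even and homogeneous of degree one, and on $S^2$ it vanishes for $|h_3|<1/8$. So
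$$
[f](h)=\int_{S^2}|\ip{h}{\xi}|\,\tau(\xi)\,d\sigma(\xi),\quad h\in\R^3,\qquad\|\tau\|_{L_1}\le C\|f\|_{C^4}.
$$
The rescaled function corresponds to $[f](h_1/\alpha,h_2/\beta,h_3)$. It has the same representation with $\ip{h}{\xi}$ replaced by $\ip{h}{(\xi_1/\alpha,\xi_2/\beta,\xi_3)}$. Apply \eqref{eq:hyp} under the integral.
\end{proof}

\subsection{Gaussian mass of rectangles}

Let $r=(1-\ip{x_1}{x_2}^2)^{1/2}$ and $\rho_\beta=\min(\beta/r,r/\beta)$, with $\rho_\beta=0$ if $r=0$. Whatever the value of $r$, we have $\sum_\beta\sqrt{\rho_\beta}\le C$ when $\beta$ runs over the powers of two.

\begin{lemma}[Gaussian mass]\label{lem:mass}
For all $s>0$ one has $\nu_0\{|u|\le s\}\le Cs$. If $0<s\le\beta/4$, then
$$
\nu_0\{|u|\le s,\ \beta/2\le v\le5\beta\}\le Cs\rho_\beta.
$$
\end{lemma}

\begin{proof}
We can realize the Gaussian vector $h$ using $g\sim\NN(0,I_3)$, in such a way that $h_1=g_1$, $h_2=\ip{x_1}{x_2}g_1+rg_2$ and $|h_3|\le\|g\|_2$. The direction $\theta=g/\|g\|_2$ is independent of $\|g\|_2$. It satisfies $\P\{|\theta_1|\le s\}\le s$ and $\P\{|\theta_1|\le s,\,|\theta_2|\le t\}\le Cst$. Since $|u|\le s$ implies $|\theta_1|\le s$, the first claim follows.

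On the second set we have in addition
$$
\beta|h_3|/4\le r|g_2|\le6\beta|h_3|.
$$
The right inequality gives $|\theta_2|\le6\beta/r$, so the mass is at most $Cs\beta/r$. The left inequality bounds the weight $|h_3|$ by $4(r/\beta)\|g\|_2$, so the mass is also at most $Csr/\beta$.
\end{proof}

\subsection{Quadrants}

The hypothesis \eqref{eq:hyp} is preserved by permutations and sign changes of the vectors $x_j$. So each estimate in this section remains true after permutations and sign changes of the coordinates of $h$.

\begin{lemma}[Discrepancy of a quadrant]\label{lem:quadrant}
If $\phi$ is supported in $[-2,2]^2$ and $\|\phi\|_{C^4}\le1$, then
$$
\Big|\int_{\{u>0,\,v>0\}}\phi\,d\nu\Big|\le C\sqrt\e.
$$
Moreover, the part of the coordinate axes inside $[-2,2]^2$ has $(\nu_A+\nu_0)$-measure at most $C\sqrt\e$.
\end{lemma}

\begin{proof}
Fix a smooth even function $\chi$ that equals $1$ on $[-2,2]$, vanishes outside $[-4,4]$, and is non-increasing on $[0,\infty)$. Apply \eqref{eq:dom} and Lemmas~\ref{lem:bump} and~\ref{lem:mass} to $F=\chi(u/(2\sqrt\e))\chi(v)$. This gives
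\begin{equation}\label{eq:strip}
(\nu_A+\nu_0)\{|u|\le4\sqrt\e,\ |v|\le2\}\le C\sqrt\e.
\end{equation}
Together with its mirror image, this proves the claim about the axes.

The function $\psi(t)=(\chi(t)-\chi(2t))\one_{\{t>0\}}$ is smooth, non-negative and supported in $[1,4]$. Let $\alpha,\beta$ range over $1,\frac12,\frac14,\ldots$. Then $\sum_\alpha\psi(t/\alpha)=1$ for $0<t\le2$, so
$$
\phi\,\one_{\{u>0,\,v>0\}}=\sum_{\alpha,\beta}\phi_{\alpha,\beta},\qquad\phi_{\alpha,\beta}(u,v)=\phi(u,v)\psi(u/\alpha)\psi(v/\beta).
$$
The sum of any subfamily of these terms is bounded by $1$ in absolute value. Lemma~\ref{lem:bump}, applied to $\phi(\alpha u,\beta v)\psi(u)\psi(v)$, yields
\begin{equation}\label{eq:piece}
\Big|\int\phi_{\alpha,\beta}\,d\nu\Big|\le\frac{C\e}{\min(\alpha,\beta)}.
\end{equation}

By \eqref{eq:strip}, the terms with $\max(\alpha,\beta)\le\sqrt\e$ contribute at most $C\sqrt\e$ in total. Now fix $\beta>\sqrt\e$ and consider the terms with $\alpha\le\beta$. Let $0<s\le\beta/32$. By \eqref{eq:piece}, those with $\alpha>s$ contribute at most $C\e/s$. The sum of those with $\alpha\le s$ is dominated by
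$$
F(u,v)=\chi(u/(2s))\,\tilde\psi(v/\beta),
$$
where $\tilde\psi$ is a fixed smooth function with $\one_{[1,4]}\le\tilde\psi\le\one_{[1/2,5]}$. On the support of $F$ we have $|u|\le8s\le\beta/4$. By \eqref{eq:dom} and Lemmas~\ref{lem:bump} and~\ref{lem:mass}, these terms contribute at most $C(s\rho_\beta+\e/s)$. Choosing $s=\min(\beta/32,\sqrt{\e/\rho_\beta})$, we obtain
$$
\Big|\int\sum_{\alpha\le\beta}\phi_{\alpha,\beta}\,d\nu\Big|\le C\Big(\frac\e\beta+\sqrt{\e\rho_\beta}\Big).
$$
The sum of these bounds over $\beta>\sqrt\e$ is at most $C\sqrt\e$. The remaining terms have $\alpha>\sqrt\e$ and $\beta<\alpha$. They are bounded in the same way with $u$ and $v$ interchanged.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}

Choose a fixed smooth partition of unity $\omega_1+\omega_2+\omega_3=1$ on $\R^3\setminus\{0\}$, where $\omega_l$ is even, homogeneous of degree zero, and supported in $\{|h_l|\ge\|h\|_2/2\}$. To estimate $\Lambda(\omega_lF_0)$, let $h_l$ play the role of $h_3$ above, so that $u,v$ are the other two coordinates divided by $h_l$. Then $\omega_l$ is a smooth function of $(u,v)$ supported in $[-2,2]^2$.

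Off the coordinate planes, $F_0(h)=|h_3|\one_{\{h_1h_2<0\}}$. So on each open quadrant, $\omega_lF_0/|h_l|$ equals one of the functions $0$, $\omega_l$, $\pm u\omega_l$, $\pm v\omega_l$. On the axes it is at most $2$. Lemma~\ref{lem:quadrant} bounds the contribution of each quadrant and of the axes by $C\sqrt\e$. Summing over $l$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:local} by averaging}\label{sec:local}

Fix $x,y\in K$. Put $\e(z)=\e_A(\{x,y,z\})$ and $\bar\e=\E_z\e(z)$. It suffices to show that $|d_A(x,y)-d(x,y)|\le C\sqrt{\bar\e}$, and we may assume that $\bar\e$ is smaller than a suitable absolute constant. Let $J$ be the set of indices of the hyperplanes separating $x$ and $y$, and define
$$
S(z)=\sum_{i\in J}|\ip{a_i}{z}|,\qquad S_0(z)=\sqrt{\pi/2}\,\E_g|\ip{g}{z}|\one_{\{g^\perp\text{ separates }x,y\}}.
$$
Let $W=\E_z\|Az\|_1=c_n\sum_i\|a_i\|_2$. The length and direction of $g$ are independent, so \eqref{eq:cn} gives
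$$
\E_zS(z)=Wd_A(x,y),\qquad\E_zS_0(z)=d(x,y).
$$

If $\e(z)<1$, then Lemma~\ref{lem:three} for the triple $x,y,z$ shows that
\begin{equation}\label{eq:SS0}
|S(z)-S_0(z)|\le C\sqrt{\e(z)},\qquad\big|\|Az\|_1-1\big|\le\e(z).
\end{equation}
The event $\e(z)=1$ has probability at most $\bar\e$. On it, both left-hand sides in \eqref{eq:SS0} are at most $1+\|Az\|_1$. By the triangle inequality and \eqref{eq:cn}, this random variable has $L_2$ norm at most $1+n^{-1/2}\sum_i\|a_i\|_2\le1+2W$. Taking expectations and using the Cauchy--Schwarz inequality, we get
$$
|Wd_A(x,y)-d(x,y)|+|W-1|\le C\sqrt{\bar\e}\,(1+W).
$$
For small $\bar\e$ this forces $W\le2$. Since $0\le d_A\le1$, the left-hand side is at least $|d_A(x,y)-d(x,y)|$. This proves Theorem~\ref{thm:local}, and with it Theorem~\ref{thm:forward}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
(a) The symmetric convex hull of $K\cup\{z\}$ has mean width at most $w(K)+\sqrt{2/\pi}\le2w(K)$. By Theorem~\ref{thm:local} and Jensen's inequality, the expected error is at most $C(Lw(K)/\sqrt m)^{1/2}$.

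(b) Fix $z$. The unit sphere of the span of $x,y,z$ has an $\e$-net of size $C\e^{-2}$. If the seminorm $\|Av\|_1$ is within $\e$ of $1$ on the net, then it is within $C\e$ of $1$ on that sphere. Thus $\P_A\{\e(z)>C\e\}\le C\e^{-2}\eta$. By Markov's inequality, with probability at least $1-C\e^{-3}\eta$ the set of $z$ with $\e(z)>C\e$ has measure at most $\e$. In that case $\bar\e\le C\e$, and we apply Theorem~\ref{thm:local} to $K=\{x,y\}$.

(c) Here $\e(e_j)\le\e$ for each coordinate vector $e_j$. Average \eqref{eq:SS0} over $z=e_1,\ldots,e_n$. The average $W'$ of $\|Ae_j\|_1$ is within $\e$ of $1$. Since the rows have equal $\ell_1$ norms, the average of $S(e_j)$ is $W'd_H(\sign Ax,\sign Ay)$. The average of $S_0(e_j)$ is within $n^{-1/2}$ of $d(x,y)$, because $\sqrt{\pi/2}\,\|g\|_1/n$ has mean $1$ and variance at most $1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse} on Euclidean sections}\label{sec:converse}

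We may assume that $A$ has no zero rows. Let $b_i=\sqrt n\,a_i/\|a_i\|_2$, and regard the weights as a probability measure $\mu$ on the rows. Fix a unit vector $x$. We compare the random variable $t=|\ip{b_i}{x}|$ under $\mu$ with $t=\sqrt n\,|\ip{\theta}{x}|$ under $\sigma$.

\subsection{Truncated norms}

Let $G(r)=\P\{|\gamma|<r\}$ and $u>0$. Almost surely, the hyperplane with unit normal $\theta$ separates $g+u\sqrt n\,x$ from $g-u\sqrt n\,x$ exactly when $|\ip{\theta}{g}|<u\sqrt n\,|\ip{\theta}{x}|$. Averaging the uniformity condition for this pair over $g$, we find that
\begin{equation}\label{eq:test}
|\E_\mu G(ut)-\E_\sigma G(ut)|\le\delta,\quad u>0.
\end{equation}

\begin{lemma}[Truncated $\ell_1$ norm]\label{lem:truncated}
Let $T=4\log(1/\delta)$. For every unit vector $x$,
$$
\mu\{t>T\}\le C\delta,\qquad|\E_\mu\min(t,T)-c_n\sqrt n|\le C\delta T.
$$
\end{lemma}

\begin{proof}
Let $B^*$ be the maximum of the absolute value of a standard Brownian motion on $[0,1]$. Its distribution is given by the classical formula \cite[Section~X.5]{Feller}
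$$
\P\{B^*<r\}=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\exp\Big(-\frac{(2j+1)^2\pi^2}{8r^2}\Big).
$$
Termwise integration gives
$$
\Phi_T(t):=\int_0^t\P\{B^*<T/s\}\,ds=\sqrt{\frac\pi2}\,\frac{8T}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\,G\Big(\frac{(2j+1)\pi t}{2T}\Big).
$$
The absolute values of the coefficients add up to $\sqrt{\pi/2}\,T$. Hence $0\le\Phi_T\le2T$, and by \eqref{eq:test},
\begin{equation}\label{eq:Phi}
|\E_\mu\Phi_T(t)-\E_\sigma\Phi_T(t)|\le2\delta T.
\end{equation}
The same holds with $2T$ in place of $T$.

Consider the remainder
$$
R(t)=t-\Phi_T(t)=\int_0^t\P\{B^*\ge T/s\}\,ds\le2te^{-T^2/(2t^2)}.
$$
We have $\E_\sigma t^2=1$ and $\sigma\{t>r\}\le2e^{-r^2/2}$. Splitting at $t=\sqrt T$ gives $\E_\sigma R(t)\le Ce^{-T/4}=C\delta$. As $\E_\sigma t=c_n\sqrt n$, it follows from \eqref{eq:Phi} that
\begin{equation}\label{eq:Phimu}
|\E_\mu\Phi_T(t)-c_n\sqrt n|\le C\delta T.
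\end{equation}

Next, the function
$$
Q(t)=\Phi_{2T}(t)-\Phi_T(t)=\int_0^t\P\{T/s\le B^*<2T/s\}\,ds
$$
is non-decreasing and satisfies $0\le Q\le R$. So \eqref{eq:Phi} gives $\E_\mu Q(t)\le C\delta T$. By the strong Markov property, $\P\{B^*\ge2r\}\le\P\{B^*\ge r\}^2$. Therefore
$$
\P\{r\le B^*<2r\}\ge\P\{B^*<1\}\,\P\{B^*\ge r\},\quad r\ge1.
$$
Thus $Q(t)\ge cR(t)$ for $t\le T$. For $t>T$ we get $Q(t)\ge cR(T)$, and $R(T)$ is a positive absolute constant times $T$. In both cases
$$
|\min(t,T)-\Phi_T(t)|+T\one_{\{t>T\}}\le CQ(t).
$$
Take expectations with respect to $\mu$ and use \eqref{eq:Phimu}.
\end{proof}

\subsection{Discarding rows}

The rows on which $t>T$ depend on $x$. The exhaustion argument behind Nikishin's theorem (see \cite[Section~III.H]{Woj}) finds one small set outside of which these tails are controlled for all $x$.

\begin{lemma}[A common exceptional set]\label{lem:nikishin}
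Let $T,\eta>0$, and suppose that $\mu\{i:|\ip{b_i}{x}|>T\|x\|_2\}\le\eta$ for all $x\in\R^n$. Then there is a set of rows $I$ with $\mu(I^c)\le4\eta$ such that
$$
\mu\{i\in I:|\ip{b_i}{x}|>r\}\le36\eta T^2/r^2,\qquad x\in S^{n-1},\ r\ge T.
$$
\end{lemma}

\begin{proof}
For as long as possible, choose disjoint sets of rows $E_1,E_2,\ldots$, unit vectors $x_j$ and numbers $s_j\ge1$ such that
$$
\mu(E_j)>4\eta/s_j^2\qquad\text{and}\qquad|\ip{b_i}{x_j}|>3s_jT,\quad i\in E_j.
$$
The process stops because there are finitely many rows. Let $I$ be the set of rows never chosen. The required tail bound holds for $r\ge3T$ because the process has stopped, and for $T\le r\le3T$ by the hypothesis.

We prove by induction on $k$ that $\sum_{j\le k}s_j^{-2}<1$ and $\mu(E_1\cup\dots\cup E_k)\le4\eta$. The case $k=0$ is trivial. If the claim holds for $k-1$, then $\sum_{j\le k}s_j^{-2}<2$. Let $X=\sum_{j\le k}\pm x_j/s_j$ with independent uniform signs. Then $\P\{\|X\|_2>3\}\le2/9$. For $i\in E_j$, flipping the $j$-th sign shows that $|\ip{b_i}{X}|>3T$ with probability at least $1/2$. So $|\ip{b_i}{X}|>T\|X\|_2$ with probability at least $1/4$. By Fubini's theorem and the hypothesis, $\sum_{j\le k}\mu(E_j)\le4\eta$. The lower bounds on $\mu(E_j)$ then give $\sum_{j\le k}s_j^{-2}<1$.
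\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:truncated}, we can apply Lemma~\ref{lem:nikishin} with $T=4\log(1/\delta)$ and $\eta=C\delta$. For every unit vector $x$,
$$
|\E_\mu t\one_I-\E_\mu\min(t,T)|\le\E_\mu(t-T)_+\one_I+T\mu(I^c)\le40\eta T.
$$
Hence $|\E_\mu t\one_I-c_n\sqrt n|\le C\delta T$. If $A_I$ denotes the submatrix with rows in $I$, then $\E_\mu t\one_I=\sqrt n\,\|A_Ix\|_1/\sum_i\|a_i\|_2$. Divide by $c_n\sqrt n$ and use \eqref{eq:cn}.
\end{proof}

\begin{remark}[A polynomial-time version]\label{rem:efficient}
At the cost of a square root, the exceptional set can be replaced by weights that are computable, using a device from robust statistics (cf.\ \cite{DKP}). Let $T,\eta$ be as in the last proof. Let $\Sigma$ be positive semidefinite with trace one, and let $X\sim\NN(0,\Sigma)$. If $\ip{\Sigma b_i}{b_i}>36T^2$, then $|\ip{b_i}{X}|>3T\ge T\|X\|_2$ with probability at least $\frac12-\frac19$. So such rows have total weight at most $4\eta$. By the minimax theorem there are numbers $q_i\in[0,1]$ with
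$$
\sum_i\mu_i(1-q_i)\le4\eta,\qquad\Big\|\sum_i\mu_iq_i\,b_ib_i^{\mathsf T}\Big\|\le36T^2.
$$
Semidefinite programming finds such numbers, with both bounds doubled, in deterministic polynomial time. The Cauchy--Schwarz inequality gives $\E_\mu q_i\,t\one_{\{t>T\}}\le CT\sqrt\eta$. By Lemma~\ref{lem:truncated}, a multiple of the matrix with rows $q_ia_i$ is $C\sqrt\delta\log(1/\delta)$-Euclidean.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:quasi}}

Assume (i), and take any sequence of unit vectors $x$. Let $t_\infty$ be a subsequential limit in law, on $[0,\infty]$, of $t$ under $\mu$. Let $\gamma,\gamma'$ be standard normal, with all three variables independent. By \eqref{eq:test},
$$
\P\{|\gamma|<ut_\infty\}=\P\{|\gamma|<u|\gamma'|\},\quad u>0.
$$
Letting $u\to0$ and $u\to\infty$ shows that $0<t_\infty<\infty$ almost surely. So $\log|\gamma|-\log t_\infty$ and $\log|\gamma|-\log|\gamma'|$ have the same law. The characteristic function $\E|\gamma|^{is}=2^{is/2}\Gamma(\frac{1+is}2)/\sqrt\pi$ has no real zeros, so $t_\infty$ has the law of $|\gamma'|$. This law is continuous, and (ii) follows.

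Assume (ii), with Kolmogorov distance at most $\kappa=o(1)$. Choose $T\to\infty$ with $\kappa T^2\to0$. Apply Lemma~\ref{lem:nikishin} with $\eta=\kappa+\P\{|\gamma|>T\}$, and note that $\eta T^2\to0$. For $0<p<2$, uniformly in $x$,
$$
\E_\mu t^p\one_I=\E_\mu\min(t,T)^p+O_p(\eta T^p)=\E|\gamma|^p+o(1).
$$
This is (iii). Clearly (iii) implies (iv). Finally, (iv) implies (i) by Theorem~\ref{thm:forward}, since restoring $o(m)$ rows changes $d_A$ by $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:explicit} on explicit embeddings}\label{sec:explicit}

We say that a map has {\em error} $\eta$ on a set if it changes every Euclidean distance in that set by at most $\eta$. It suffices to prove the theorem with $C\delta$ in place of $\delta$. By padding with zeros we may assume that $n$ is a power of two.

\subsection{Hashing sparse vectors}

We use the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson \cite[Section~7]{CRVW}.

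\begin{fact}[Lossless expanders]\label{fact:CRVW}
Let $M\le N$ be powers of two and let $0<\eta<1/2$. There is a bipartite multigraph with $N$ left vertices, $M$ right vertices and left degree
$$
D\le\exp\big(C\log^3(\eta^{-1}\log(4N/M))\big),
$$
in which every set $S$ of at most $c\eta M/D$ left vertices has at least $(1-\eta)D|S|$ neighbors. It can be constructed deterministically in time polynomial in $N$, $D$ and $1/\eta$.
\end{fact}

Given such a graph, define $H:\R^N\to\R^M$ by $(Hx)_j=D^{-1/2}x_i$, where $i$ is the neighbor of $j$ with the largest $|x_i|$. Ties are broken by index, and $(Hx)_j=0$ if $j$ is isolated. The map $H$ is odd, and it increases neither $\|\cdot\|_2$ nor $\|\cdot\|_\infty$. Hashing by maxima was used for non-negative sparse vectors in \cite{SWZ}. The count of collisions below follows \cite{BGIKS}.

\begin{lemma}[Hashing]\label{lem:hash}
If $2k\le c\eta M/D$, then $H$ has error $9\sqrt\eta$ on the $k$-sparse vectors in $B_2^N$.
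\end{lemma}

\begin{proof}
Let $x,y$ be two such vectors. Order the union $S$ of their supports so that $r_i=\max(|x_i|,|y_i|)$ is non-increasing. At each right vertex adjacent to $S$, mark one edge leading to its earliest neighbor in $S$. Call the other edges leaving $S$ {\em lost}. By expansion, the first $l$ vertices of $S$ carry at most $\eta Dl$ lost edges, for every $l$. Summation by parts gives
$$
\frac1D\sum_{(i,j)\text{ lost}}r_i^2\le\eta\sum_ir_i^2\le2\eta.
$$
Define a linear map by $(Lv)_j=D^{-1/2}v_i$ if $(i,j)$ is marked, and $(Lv)_j=0$ if $j$ has no marked edge. Then
$$
0\le\|x-y\|_2^2-\|L(x-y)\|_2^2=\frac1D\sum_{(i,j)\text{ lost}}(x_i-y_i)^2\le8\eta.
$$
If $(Hx)_j\ne(Lx)_j$, then the maximum defining $(Hx)_j$ is attained on a lost edge $(i,j)$, and the difference is at most $2D^{-1/2}r_i$. So $\|Hx-Lx\|_2^2\le8\eta$, and likewise for $y$. The total error is at most $3\sqrt{8\eta}$.
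\end{proof}

\subsection{Flattening the ball}

\begin{lemma}[Flattening]\label{lem:flat}
Let $T_*=e^{C/\delta}$. There is an odd map $\Psi:B_2^n\to B_2^{2n}$ with error $\delta$, computable in deterministic polynomial time, such that $\|\Psi x\|_\infty\le T_*/\sqrt n$ for all $x$.
\end{lemma}

\begin{proof}
We describe one step, which starts from vectors in $B_2^N$, $N\le2n$, with $\|x\|_\infty\le T/\sqrt n$. Here $T_*\le T\le\sqrt n$. The step replaces $T$ by $T^{0.9}$.

We first separate large coordinates from small ones along a slow logarithmic spiral, a gluing device used in \cite{OO}. Let $\vartheta(t)=0$ for $|t|\le T^{0.8}/\sqrt n$, let $\vartheta(t)=\pi/2$ for $|t|\ge T^{0.9}/\sqrt n$, and interpolate linearly in $\log|t|$. The slope is $\kappa=5\pi/\log T$. For $0<|s|\le|t|$ we have, in complex notation,
$$
|se^{i\vartheta(s)}-se^{i\vartheta(t)}|\le\kappa|s|\log|t/s|\le\kappa|t-s|.
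$$
So $t\mapsto te^{i\vartheta(t)}$ preserves absolute values and multiplies distances by factors between $1-\kappa$ and $1+\kappa$. Consequently the map
$$
x\mapsto x'\oplus x'',\qquad x'_l=x_l\cos\vartheta(x_l),\quad x''_l=x_l\sin\vartheta(x_l),
$$
is odd, preserves norms and has error $2\kappa$. We have $\|x'\|_\infty\le T^{0.9}/\sqrt n$, and $x''$ is $k$-sparse with $k=nT^{-1.6}$.

Next we hash $x''$. Use Fact~\ref{fact:CRVW} with $2n$ left vertices, $\eta=\log^{-2}T$, and a power of two $M\in(n/(2T),n/T]$. Then $D\le\exp(C(\log\log T)^3)$. Since $T$ exceeds a large absolute constant, $2k\le c\eta M/D$, and Lemma~\ref{lem:hash} applies. Let $U$ be the linear isometry that repeats each coordinate $\lceil T^{0.2}\rceil$ times and rescales. The step is
$$
x\mapsto x'\oplus UHx''.
$$
It is odd, does not increase norms, and has error $C/\log T$. It adds at most $2nT^{-0.8}$ coordinates, and all coordinates of its output are at most $T^{0.9}/\sqrt n$ in absolute value.

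Start from $T=\sqrt n$ and repeat until $T<T_*$. The values of $\log T$ form a geometric progression, so the errors add up to at most $C/\log T_*$. If the constant in the definition of $T_*$ is large enough, this is at most $\delta$, and at most $n$ coordinates are added in all.
\end{proof}

\subsection{Reduction to constant dimension}

We now combine a small inner map with an expander, in the manner of the codes of Alon, Edmonds and Luby \cite{AEL}.

\begin{lemma}[Balancing]\label{lem:balance}
There are integers $\Delta=\Delta(\delta)$ and $q\le C\delta^{-2}$ with the following property. For $n\ge\Delta$ one can construct, in deterministic polynomial time, linear maps $V_1,\ldots,V_k:\R^{2n}\to\R^{q\Delta}$ with $k\Delta\le8n$ such that
$$
\frac1k\sum_{v=1}^k\big|\|V_vx\|_2-\|x\|_2\big|\le3\delta\qquad\text{whenever }x\in B_2^{2n},\ \|x\|_\infty\le T_*/\sqrt n.
$$
\end{lemma}

\begin{proof}
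Powers of the graphs of Gabber and Galil \cite{GG} provide, for every perfect square $k$, a $\Delta$-regular multigraph on $k$ vertices whose averaging operator has norm at most $\delta^2/T_*$ on functions of mean zero. Here $\Delta$ depends only on $\delta$. Take the least square $k\ge2n/\Delta$, so that $k\Delta\le8n$. Pad $x$ with zeros and split it into blocks $x_1,\ldots,x_k\in\R^\Delta$.

We need matrices $G_1,\ldots,G_\Delta$ of size $q\times\Delta$ such that
\begin{equation}\label{eq:inner}
\frac1\Delta\sum_{j=1}^\Delta(\|G_jy\|_2-\|y\|_2)^2\le\delta^2\|y\|_2^2,\quad y\in\R^\Delta.
\end{equation}
To see that they exist, let $\Gamma_j$ be independent standard Gaussian matrices, and let $\ell\ge c\sqrt q$ be the mean length of a standard Gaussian vector in $\R^q$. For $\xi\in B_2^\Delta$ with non-negative coordinates, the seminorm $\sum_j\xi_j\|y_j\|_2$ on $(\R^q)^\Delta$ is at most the Euclidean norm. By Gordon's form of Dvoretzky's theorem \cite{Gordon} and Gaussian concentration, with probability at least $1-2e^{-s^2/2}$,
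$$
\Big|\sum_j\xi_j(\|\Gamma_jy\|_2-\ell)\Big|\le C(\sqrt\Delta+s),\quad y\in S^{\Delta-1}.
$$
Take $s=C\sqrt\Delta$ and a union bound over the positive and negative parts of the points of a $\frac12$-net of $S^{\Delta-1}$. With positive probability, $\sum_j(\|\Gamma_jy\|_2-\ell)^2\le C\Delta$ for all unit $y$. So $G_j=\Gamma_j/\ell$ satisfies \eqref{eq:inner} for $q=\lceil C\delta^{-2}\rceil$. These matrices depend only on $\delta$, and we fix them once and for all.

Number the edges leaving each vertex by $1,\ldots,\Delta$. Each vertex $u$ sends $G_jx_u$ along its $j$-th edge. Let $V_vx$ be $\sqrt{k/\Delta}$ times the concatenation of the $\Delta$ vectors arriving at $v$. Put $\phi(u)=k\|x_u\|_2^2$, and let $\beta_v^2$ be the average of $\phi$ over the edges arriving at $v$, with $\beta_v\ge0$. The triangle inequality and \eqref{eq:inner} give
$$
\frac1k\sum_v(\|V_vx\|_2-\beta_v)^2\le\frac1\Delta\sum_{u,j}(\|G_jx_u\|_2-\|x_u\|_2)^2\le\delta^2.
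$$
The function $\phi$ has mean $\|x\|_2^2\le1$ and is bounded by $8T_*^2$. So its root mean square is at most $3T_*$. By the choice of the graph,
$$
\frac1k\sum_v(\beta_v-\|x\|_2)^2\le\frac1k\sum_v\big|\beta_v^2-\|x\|_2^2\big|\le3\delta^2.
$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

In every dimension $N$, the sets $\{a:a^\perp\text{ separates }x,y\}$ form a class of VC dimension $O(N)$. So there exists a $\delta$-uniform tessellation of $S^{N-1}$ by at most $C\delta^{-2}N$ hyperplanes of equal weight (see \cite[Section~8.3]{V} or \cite{BiL}). Fix one, with matrix $B$, for $N=q\Delta$. Fix one also for each of the finitely many dimensions $n<\Delta$, which settles those cases. For $n\ge\Delta$ define
$$
f(x)=\big(\sign BV_v\Psi x\big)_{v\le k}.
$$
The number of bits is at most $C\delta^{-2}q\Delta k\le C\delta^{-4}n$.

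Let $x,y$ be unit vectors. Put $X_v=V_v\Psi x$, $Y_v=V_v\Psi y$ and
$$
\alpha_v=\big|\|X_v\|_2-1\big|+\big|\|Y_v\|_2-1\big|+\sum_\pm\big|\|X_v\pm Y_v\|_2-\|x\pm y\|_2\big|.
$$
Since $\Psi$ is odd and has error $\delta$, the norms of $\Psi x$, $\Psi y$ and $\Psi x\pm\Psi y$ are within $\delta$ of those of $x$, $y$ and $x\pm y$. Lemma~\ref{lem:balance}, applied to $\Psi x$, $\Psi y$ and $(\Psi x\pm\Psi y)/2$, therefore gives $k^{-1}\sum_v\alpha_v\le C\delta$.

Any two unit vectors satisfy
$$
(\|x+y\|_2,\|x-y\|_2)=2\big(\cos\tfrac\pi2d(x,y),\,\sin\tfrac\pi2d(x,y)\big).
$$
Thus $d$ is a Lipschitz function of this pair of norms. If $X_v,Y_v\ne0$, then normalizing them shows that $|d(X_v,Y_v)-d(x,y)|\le C\alpha_v$. Hence
$$
|d_H(\sign BX_v,\sign BY_v)-d(x,y)|\le\delta+C\alpha_v.
$$
This also holds if $X_v$ or $Y_v$ vanishes, since then $\alpha_v\ge1$. Averaging over $v$ gives
$$
|d_H(f(x),f(y))-d(x,y)|\le C\delta.
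$$

Now suppose $\|x\|_1\le\sqrt s$. Keep the $s'=\lceil s/\delta^2\rceil$ coordinates of $x$ that are largest in absolute value, breaking ties by index. This moves $x$ by at most $\|x\|_1/\sqrt{s'}\le\delta$. Let $D_0=\exp(C\log^3(\delta^{-2}\log(8n/s)))$, and let $M$ be the least power of two exceeding $Cs'D_0/\delta^2$. If $M\ge n$, use the map already constructed. Otherwise apply Lemma~\ref{lem:hash} with $\eta=\delta^2$, noting that the degree is at most $D_0$. We obtain an odd map from the compressible vectors into $B_2^M$ with error $C\delta$. The argument above applies unchanged to its composition with the flattening map in dimension $M$. In both cases we use at most $C\delta^{-4}M$ bits, which gives the stated bound.

Finally, all graphs are constructed in polynomial time, and the matrices $G_j$ and $B$ do not depend on $n$. Each step of the flattening is valid for all inputs obeying its norm bounds. We may therefore round toward zero to $O(\log(n/\delta))$ binary digits between steps, at a total cost of $O(\delta)$. \qed

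\end{document}
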